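# Steady-State Normality of the LMS Algorithm with Momentum: The Exact Range of Gains for Ergodic and Mixing Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least mean square (LMS) method with momentum has a step-size $\mu$ and a momentum gain $\gamma$. Its error was analyzed by L. Gerencsér, B. Cs. Csáji and S. Sabanis along the curves $\mu=c(1-\gamma)^2$, for a stopped algorithm and with the passage to the steady state taken as a hypothesis. We prove a steady-state central limit theorem for the unmodified algorithm and determine the gains for which it is valid. For ergodic regressors of finite variance the exact range is $\mu=O((1-\gamma)^2)$. If the regressors are strongly mixing at rate $k^{-a}$ and their squared norm has tail index $q$, the exact range is $\mu^{\rho/2}=o(1-\gamma)$, where $\rho=q(1+a)/(q+a)<2$. The cases $\rho\ge2$ are settled too. Outside these ranges some signal of the class makes the algorithm diverge exponentially. We also correct the covariance formula of the earlier work, which holds only under a commutation condition.**

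***Index Terms*—least mean square methods, momentum, central limit theorem, strong mixing, heavy tails, Lyapunov exponents**

## I. Introduction

The *least mean square* (LMS) method of B. Widrow and M. E. Hoff [1] fits a linear filter by a stochastic gradient recursion with a fixed gain $\mu$. For small gains its rescaled error is approximately a Gaussian process. Results of this kind for dependent signals were obtained by H. J. Kushner and A. Shwartz [2], by J. A. Bucklew, T. G. Kurtz and W. A. Sethares [3], and in a Markovian setting by A. Benveniste, M. Métivier and P. Priouret [4].

The steady state is harder to treat than a finite time interval, because the whole past contributes to it. Recently X. Li and W. B. Wu [5] proved a steady-state central limit theorem (CLT) for plain LMS that needs only two moments of the regressor. Their signals are causal functions of an i.i.d. sequence, and their gradient noise satisfies a projective condition.

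Less is known when the *momentum* term of B. T. Polyak [6] is added with a gain $\gamma$. For martingale difference noise, K. Yuan, B. Ying and A. H. Sayed [7] related the method to the plain one with gain $\mu/(1-\gamma)$. Y. Lee, J. Zummo and W. B. Wu [8] proved a last-iterate CLT for strongly convex losses, with independent data and fixed $\gamma$. Y. Jin, X. Zheng and L. Guo [9] allow dependent, nonstationary data in a normalized version of the algorithm, and their stability theorem takes $\gamma=O(\mu)$.

The work closest to ours is that of L. Gerencsér, B. Cs. Csáji and S. Sabanis [10], who let $\gamma\to1$ along $\mu=c(1-\gamma)^2$ for stationary, mixing signals. Their main result [10, Theorem 3] gives the asymptotic covariance as $c$ times that of plain LMS. It concerns a stopped algorithm. Its hypotheses include the negligibility of a second-order term and the persistence of the weak convergence as time tends to infinity.

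Our aim is to prove the steady-state limit without these hypotheses and to find the gains for which it holds. We assume throughout that $\mu/(1-\gamma)\to0$.

- Theorem 1 covers the whole region $\mu=O((1-\gamma)^2)$ and requires only ergodicity and finite variance of the regressors. Its case $\gamma=0$ contains the steady-state CLT of [5].
- Theorem 2 goes beyond this region, by an amount determined by the memory and the tails of the regressors.
- Theorem 3 shows that the resulting ranges are exact, both for the ergodic class and for every class defined by polynomial mixing and tail bounds.

The limiting covariance agrees with the one in [10] only if the regressor and noise covariances commute. The form of the corrected expression is not new: compare the decreasing-gain CLT of A. Barakat, P. Bianchi, W. Hachem and Sh. Schechtman [11].

Several tools are borrowed. Summation by parts is used as in [5], and the passage from blocks to the steady state follows the idea of A. Brandt's continuity theorem [12]. The telescoping of covariances is in the manner of E. Rio, whose strong laws involve the same exponent $\rho$ [13]. The lower bound starts from the unitary representation method of H. Furstenberg [14] and A. D. Virtser [15]. Anomalous Lyapunov exponents caused by heavy tails or long runs have been found in the physics of disordered chains [16], [17].

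## II. Preliminaries

Let $(x_n,y_n)$, $n\in\mathbb Z$, take values in $\mathbb R^p\times\mathbb R$. We write $|\cdot|$ for the Euclidean and operator norms. The following two conditions are in force throughout.

**[C0]** $x_0$ and $y_0$ are square integrable, and $R:=\mathbb E[x_0x_0^{\mathrm T}]$ is non-singular.

**[C1]** $(x_n,y_n)$ is strictly stationary and ergodic.

The optimal filter is $\theta^*=R^{-1}\mathbb E[x_0y_0]$. Define
$$\xi_n:=x_n(y_n-x_n^{\mathrm T}\theta^*),\qquad D_n:=x_nx_n^{\mathrm T}-R,\qquad \Xi_n:=\xi_1+\dots+\xi_n .$$
Both $\xi_n$ and $D_n$ are integrable and centered.

**The gradient noise.** Let $\mathcal F_n=\sigma(x_k,y_k:k\le n)$. We use one of two conditions.

**[CD]** The process $(n^{-1/2}\Xi_{[nt]})_{0\le t\le1}$ converges weakly to a Brownian motion with covariance $S$, and $\sup_n n^{-1/2}\,\mathbb E\max_{k\le n}|\Xi_k|<\infty$.

**[CM]** We have $\xi_n=\xi_n'+g_{n-1}-g_n$, where $\xi'_n,g_n$ are the time shifts of square integrable, $\mathcal F_0$-measurable vectors, and $\mathbb E[\xi_n'|\mathcal F_{n-1}]=0$.

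Condition [CM] is Gordin's decomposition. It implies [CD] with $S=\mathbb E[\xi'_0\xi_0'^{\mathrm T}]$, by the martingale invariance principle and Doob's inequality. It holds, with $g_n=\sum_{k\ge1}\mathbb E[\xi_{n+k}|\mathcal F_n]$, whenever $\sum_{k\ge0}\|\mathbb E[\xi_k|\mathcal F_0]\|_{L^2}<\infty$. This is the condition of [18, Theorem 19.1], to which [10] refers. The projective condition of [5] also implies [CD].

Let $P_0$ be the asymptotic covariance of plain LMS, that is, the solution of $RP_0+P_0R=S$.

**Memory and tails of the regressors.** Let $\mathbb E_0$ denote conditional expectation given $(x_k)_{k\le0}$. For $0<b\le\infty$, let $D_n^b$ be $D_n1\{|D_n|\le b\}$ minus its mean. For $h>0$ set
$$\Psi(h):=\inf_{b,\ m\ge1}\Big\{h\,\mathbb E|D_0-D_0^b|+h\,\mathbb E|\mathbb E_0D_m^b|+h^2\sum_{k=0}^{m-1}\mathbb E\big[|D_0|\,|\mathbb E_0D_k^b|\big]\Big\}.\tag{1}$$
Taking $b=\infty$ and $m\to\infty$ shows that $\Psi(h)=O(h^2)$ if $\sum_{k\ge0}\mathbb E[(1+|D_0|)|\mathbb E_0D_k|]<\infty$.

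The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(x_n:n\le0)$ and $A'\in\sigma(x_n:n\ge k)$. For $0<a\le\infty$ and $1<q\le\infty$, let $\mathcal M(a,q)$ be the class of regressors with
$$\alpha(k)=O(k^{-a}),\qquad \mathbb P(|x_0|^2>t)=O(t^{-q}).$$
Here $a=\infty$ stands for independence and $q=\infty$ for boundedness. Put
$$\rho:=\frac{1+1/a}{1/q+1/a}\in(1,\infty],\qquad 
\psi_\rho(\mu):=\begin{cases}\mu^{\rho/2},&\rho<2,\\ \mu\log(1/\mu),&\rho=2,\\ \mu,&\rho>2.\end{cases}\tag{2}$$

**Lemma 1.** *For regressors in $\mathcal M(a,q)$ we have $\Psi(\sqrt\mu)=O(\psi_\rho(\mu))$ as $\mu\to0$.*

The proof is given in Appendix A.

## III. LMS with Momentum

For $\mu>0$ and $0\le\gamma<1$ the algorithm is
$$\theta_n=\theta_{n-1}+\mu x_n(y_n-x_n^{\mathrm T}\theta_{n-1})+\gamma(\theta_{n-1}-\theta_{n-2}),\tag{3}$$
with a fixed non-random $\theta_{-1}=\theta_0$. It is neither stopped nor projected. Set
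$$\lambda:=1-\gamma,\qquad \eta:=\mu/\lambda,\qquad c:=\mu/\lambda^2 .$$
All limits are taken along an arbitrary sequence of pairs $(\mu,\gamma)$ such that
$$\eta\to0,\qquad c\to c_*\in[0,\infty].\tag{4}$$
Estimates are asserted for all sufficiently late terms of the sequence. The letter $K$ denotes constants that do not depend on the term.

**Scaling of the state-space.** One scaling serves for all $c_*$. Let
$$\sigma:=\sqrt{\lambda^2+\mu},\qquad \epsilon:=\mu/\sigma,\qquad N:=1/\eta+1/\lambda .$$
Then $N\to\infty$, $\epsilon^2N=\eta$ and $\epsilon N=\sqrt{1+c}$. The state $U_n:=(\theta_n-\theta^*,\ (\theta_n-\theta_{n-1})/\sigma)$ satisfies
$$U_n=A_nU_{n-1}+\epsilon B\xi_n,\qquad A_n:=F-\epsilon BD_nC,\tag{5}$$
where
$$F:=\begin{bmatrix}I-\mu R&\gamma\sigma I\\-\epsilon R&\gamma I\end{bmatrix},\qquad B:=\begin{bmatrix}\sigma I\\ I\end{bmatrix},\qquad C:=\begin{bmatrix}I&0\end{bmatrix}.$$

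**Lemma 2.** *We have $|F-I|\le K\sigma$, and for some $\kappa>0$, $|F^n|\le Ke^{-\kappa n/N}$ for all $n\ge0$. If $c_*<\infty$, then $\sum_{n\ge0}|F^{n+1}-F^n|\le K$. If $c_*=\infty$, then $|F^{-n}|\le Ke^{2n/N}$ for all $n\ge0$.*

The proof is given in Appendix B.

**Averaging over one block.** By Lemma 2 we can fix $T\ge1$ so that $L:=\lceil TN\rceil$ satisfies $|F^L|\le e^{-3}$. Write $\Phi(n,k):=A_n\cdots A_{k+1}$, with $\Phi(n,n)=I$, and
$$\delta:=\max_{0\le n\le L}|\Phi(n,0)-F^n|,$$
$$Z:=\frac1{\sqrt N}\sum_{k=1}^L\Phi(L,k)B\xi_k,\qquad \bar Z:=\frac1{\sqrt N}\sum_{k=1}^LF^{L-k}B\xi_k .$$
The steady state may have no finite moment of any positive order, even for $\gamma=0$ [5]. We therefore compare the random and the mean dynamics on a logarithmic scale:
$$\mathbb E\log(1+\delta)\to0,\qquad Z-\bar Z\xrightarrow{\ \mathbb P\ }0,\qquad \log^+|Z|\text{ is uniformly integrable.}\tag{6}$$

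**Lemma 3.** *If $c_*<\infty$ and [CD] holds, then (6) holds.*

**Lemma 4.** *If $c_*=\infty$, [CM] holds and $\Psi(\sqrt\mu)=o(\lambda)$, then (6) holds.*

The proofs are given in Appendices C and D. They differ because the perturbations $\epsilon D_n$ in one block have total size of order $\sqrt{1+c}$. This is bounded in Lemma 3 and unbounded in Lemma 4.

## IV. Steady-State Comparison with Plain LMS

We first identify the limit for the mean dynamics and then transfer it to the algorithm. In an orthonormal eigenbasis of $R$, with eigenvalues $r_1,\dots,r_p$, define
$$P(c)_{ij}:=\frac{S_{ij}}{r_i+r_j+\frac c2(r_i-r_j)^2},\qquad P(\infty):=\lim_{c\to\infty}P(c).\tag{7}$$
Note that $P(0)=P_0$. Let $\delta_i,Z_i,\bar Z_i$ be $\delta,Z,\bar Z$ shifted in time by $iL$.

**Lemma 5.** *Assume either [CM], or [CD] and $c_*<\infty$. Then $\mathbb E|\bar Z|\le K$ and*
$$C\sum_{i\ge0}F^{iL}\bar Z_{-i}\Rightarrow\mathcal N(0,P(c_*)).$$

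The proof is given in Appendix E. We say that *the steady-state CLT holds* along (4) if the following three statements are true.

1. For all late terms, (3) has a unique solution $(\theta_n^\circ)_{n\in\mathbb Z}$ that is jointly stationary with the signals. For every initial condition, $\theta_n-\theta_n^\circ\to0$ exponentially fast, almost surely.
2. $\eta^{-1/2}(\theta_0^\circ-\theta^*)\Rightarrow\mathcal N(0,P(c_*))$.
3. $\eta^{-1/2}(\theta_n-\theta^*)$ has the same limit whenever $n/(N\log(1/\eta))\to\infty$.

**Theorem 1.** *Under C0, C1 and CD, the steady-state CLT holds along every sequence (4) with $c_*<\infty$.*

**Theorem 2.** *Under C0, C1 and CM, the steady-state CLT holds along every sequence (4) with $\Psi(\sqrt\mu)=o(1-\gamma)$. In particular, for regressors in $\mathcal M(a,q)$ it holds whenever $\psi_\rho(\mu)=o(1-\gamma)$.*

*Proof of Theorems 1 and 2.* By Lemmas 1, 3 and 4, we have (6) in all cases. Put $M_i=\Phi((i+1)L,iL)$ and $\ell_i=\log(1+e^3\delta_i)$. Then $|M_i|\le e^{-3+\ell_i}$ and $\mathbb E\ell_0\to0$. Hence the top Lyapunov exponent
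$$\chi:=\inf_n n^{-1}\mathbb E\log|\Phi(n,0)|=\lim_n n^{-1}\log|\Phi(n,0)|\quad\text{a.s.}\tag{8}$$
is eventually negative.

We use the following result of [12], [19]. An affine recursion with stationary ergodic coefficients, finite $\log^+$ moments and $\chi<0$ has a unique stationary solution, given by the almost surely convergent backward series. Together with $U_n-U_n^\circ=\Phi(n,0)(U_0-U_0^\circ)$, this gives statement 1. Grouping the series into blocks, we get
$$\eta^{-1/2}U_L^\circ=Z_0+\sum_{i\ge1}M_0M_{-1}\cdots M_{-i+1}Z_{-i}.\tag{9}$$

The maximal ergodic inequality, which needs only stationarity, gives
$$\mathbb P\Big(\sup_{i\ge1}\frac{\ell_0+\dots+\ell_{-i+1}}{i}>1\Big)\le\mathbb E\ell_0 .$$
Outside this event the $i$-th product in (9) has norm at most $e^{-2i}$ for all $i$. So the terms with $i\ge\nu$ contribute at most $\sum_{i\ge\nu}e^{-i}$, except with probability at most
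$$\mathbb E\ell_0+\sum_{i\ge\nu}\mathbb P(\log^+|Z|>i).$$
By uniform integrability, the last sum tends to zero as $\nu\to\infty$, uniformly along the sequence. The corresponding tail of $\sum_iF^{iL}\bar Z_{-i}$ has $L^1$ norm at most $Ke^{-3\nu}$. For fixed $\nu$, the first $\nu$ terms of the two series differ by $o_{\mathbb P}(1)$, by (6). Thus $\eta^{-1/2}U_L^\circ$ is bounded in probability, and Lemma 5 yields statement 2.

Finally, let $i=[n/L]$. The maximal inequality in forward time gives $|\Phi(n,0)|\le(K+\delta_i)e^{-2i}$ with probability tending to one. Since $U_0-U_0^\circ$ is bounded in probability, statement 3 follows. □

By (7), $P(c_*)=P_0$ if and only if $c_*=0$ or $RS=SR$. Exactly in these cases the momentum method has the same limit law as plain LMS with gain $\eta$. The traces of $P(c)$ and $RP(c)$ never depend on $c$.

In [10] the error is normalized by $\lambda^{-1/2}$. As $\eta=c\lambda$, the limiting covariance on that scale is $cP(c)$, whereas [10, Theorem 3] states $cP_0$. The discrepancy comes from equation (63) of [10], where an off-diagonal block of a covariance matrix is treated as symmetric.

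For an example, take i.i.d. copies of $x=(s_1,2s_2)^{\mathrm T}$ and $y=s_3(1+s_1s_2)$, with independent symmetric signs $s_j$. Then $R=\mathrm{diag}(1,4)$ and $S_{12}=4$. Hence $(P_0)_{12}=4/5$, while $P(1)_{12}=8/19$.

## V. Sharpness of the Conditions on the Gains

When $c$ is large, the algorithm behaves like a weakly damped oscillator, and occasional bursts of the regressor supply it with energy. We now construct signals for which this outweighs the damping.

**Run processes.** Take $\Lambda>0$, probabilities $(\pi_i)_{i\ge0}$, positive integers $l_i$ and heights $b_i$. With $d_i:=l_ib_i$, assume
$$l_0=b_0=1,\qquad b_i\ge3\ \ (i\ge1),\qquad \sum_{i\ge1}\pi_id_i\le\tfrac12 .\tag{10}$$
A run of type $i$ consists of $l_i$ consecutive values $x_n=\sqrt{\Lambda b_i}$. Concatenate independent runs with type distribution $(\pi_i)$, and let $(x_n)$ be the stationary version of this renewal process. Let $(y_n)$ be i.i.d. standard normal and independent of $(x_n)$. For $t>0$ put $\Upsilon(t):=\sum_{i\ge1:\,l_i>t}\pi_il_i$.

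**Lemma 6.** *A run process is strongly mixing. If $\Upsilon(t)=O(t^{-a})$, then $\alpha(k)=O(k^{-a})$.*

These signals therefore satisfy C0, C1 and CM, with $\theta^*=0$ and $g_n=0$. We say that the algorithm *diverges* if, for every $\theta_0$,
$$\liminf_n n^{-1}\log(|\theta_n|+|\theta_{n-1}|)>0\quad\text{a.s.}$$
Divergence rules out statement 1 of the steady-state CLT.

**Lemma 7.** *There is an absolute constant $\kappa_0>0$ with the following property. Fix a run process and let $c_*=\infty$. Let $\mathcal I$ be non-empty sets of types, depending on $(\mu,\gamma)$, such that*
$$\inf_{i\in\mathcal I}d_i\to\infty,\qquad \sup_{i\in\mathcal I}d_i\le\frac1{20\sqrt{\Lambda\mu}},\qquad \sum_{i\in\mathcal I}\pi_i=o(\sqrt\mu).\tag{11}$$
*Then the exponent (8) eventually satisfies*
$$\chi\ge\kappa_0\Lambda\mu\sum_{i\in\mathcal I}\pi_id_i^2-\lambda .$$
*If $\chi>0$, the algorithm diverges.*

The proofs are given in Appendices F and G.

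**Theorem 3.** *Fix a sequence (4). In each of the following cases there is a single scalar signal satisfying C0, C1 and CM for which the algorithm diverges at infinitely many terms of the sequence.*

*(a) $c_*=\infty$. The regressors can be chosen i.i.d., or alternatively bounded and strongly mixing.*

*(b) $\psi_\rho(\mu)/(1-\gamma)\not\to0$, for given $a$ and $q$. The regressors can be chosen in $\mathcal M(a,q)$.*

*Proof.* (a) With $h=\sqrt\mu$ we have $h\to0$ and $\lambda/h\to0$. Choose a subsequence, indexed by $i\ge1$, with $h_i\le1/120$ and $\sum_i\sqrt{\lambda_i/h_i}\le1$. Set
$$\Lambda=1,\qquad \pi_i=\sqrt{\lambda_ih_i},\qquad d_i=3\lfloor 1/(60h_i)\rfloor .$$
Take $(l_i,b_i)=(1,d_i)$ for i.i.d. regressors, or $(l_i,b_i)=(d_i/3,3)$ for bounded ones. Since $1/40\le h_id_i\le1/20$, conditions (10) and (11) hold with $\mathcal I=\{i\}$. Lemma 7 gives $\chi\ge\kappa_0\sqrt{\lambda_ih_i}/1600-\lambda_i$, which is eventually positive.

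(b) By (4) we must have $\rho\le2$. Pass to a subsequence on which $\lambda\le K_1\psi_\rho(\mu)$. On it $c\to\infty$, because $\rho>1$. For $i\ge1$ set
$$b_i=3\cdot2^{i/q},\qquad l_i=\lceil2^{i/a}\rceil,\qquad \pi_i=\pi_*2^{-i}/l_i .$$
As $q>1$, (10) holds for a small $\pi_*\in(0,1)$. Time $0$ lies in a run of type $i$ with probability at most $2^{-i}$, which gives the tail bound. For $a<\infty$ we have $\Upsilon(t)=O(t^{-a})$, and for $a=\infty$ the process is i.i.d. So it belongs to $\mathcal M(a,q)$ for every $\Lambda$.

We have $d_i\asymp2^{i(1/q+1/a)}$ and $\pi_i\asymp d_i^{-\rho}$. Fix $\vartheta\in(1/\rho,1)$ and let
$$\mathcal I=\{i\ge1:\ \mu^{-\vartheta/2}\le d_i\le(\Lambda\mu)^{-1/2}/20\}.$$
Then $\sum_{\mathcal I}\pi_i=O(\mu^{\rho\vartheta/2})$, so (11) holds. If $\rho<2$, keep only the largest index in $\mathcal I$. If $\rho=2$, use that $\mathcal I$ has order $\log(1/\mu)$ elements. In both cases, for small $\mu$,
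$$\kappa_0\Lambda\mu\sum_{i\in\mathcal I}\pi_id_i^2\ge\kappa_1\Lambda^{\rho/2}\psi_\rho(\mu),$$
where $\kappa_1>0$ does not depend on $\Lambda$. Choose $\Lambda$ with $\kappa_1\Lambda^{\rho/2}>K_1$ and apply Lemma 7. □

The three theorems combine as follows. Under C0, C1, CM and (4), the steady-state CLT holds for every signal of a class if and only if the gains satisfy the condition shown.

| Regressors | Condition |
|---|---|
| ergodic, finite variance | $\mu=O((1-\gamma)^2)$ |
| $\mathcal M(a,q)$ with $\rho<2$ | $\mu=o((1-\gamma)^{2/\rho})$ |
| $\mathcal M(a,q)$ with $\rho=2$ | $\mu\log(1/\mu)=o(1-\gamma)$ |
| $\mathcal M(a,q)$ with $\rho>2$ | none beyond $\mu=o(1-\gamma)$ |

For independent regressors $\rho=q$, and for bounded ones $\rho=1+a$.

## VI. Conclusions

We have proved asymptotic normality of the steady-state error of LMS with momentum, without truncation and without an assumed interchange of limits. The scaling $\mu\asymp(1-\gamma)^2$ of [10] marks the end of the range in which ergodicity of the regressors suffices. Beyond it, one exponent combining their mixing rate and tail index determines the admissible gains. The thresholds are exact for each class, although an individual signal may tolerate larger gains. We have not addressed rates of convergence or the limit law at the threshold itself.

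## Appendix A: Proof of Lemma 1

Rio's covariance inequality [13, Theorem 1.1] gives
$$|\mathrm{Cov}(X,Y)|\le4\int_0^{\alpha}Q_X(s)Q_Y(s)\,ds .$$
Here $\alpha$ is the mixing coefficient between $X$ and $Y$, and $Q_X(s)=\inf\{t:\mathbb P(|X|>t)\le s\}$. We set $\alpha(0)=1$.

Let $Q(s)=Ks^{-1/q}$ dominate $Q_{|D_0|}$. For $s_0\in(0,1)$ take $b=Q(s_0)$ and $m=\lceil s_0^{-1/a}\rceil$ in (1). Then
$$\alpha(m)\le Ks_0,\qquad Q_{|D^b_0|}(s)\le K(s\vee s_0)^{-1/q},\qquad \mathbb E|D_0-D_0^b|\le2\int_0^{s_0}Q .$$

If $Y$ is an entry of $D_k^b$, then $\mathbb E[|D_0||\mathbb E_0Y|]=\mathrm{Cov}(|D_0|\,\mathrm{sign}(\mathbb E_0Y),Y)$, and likewise without the factor $|D_0|$. Also, at most $K(s\vee s_0)^{-1/a}$ indices $k<m$ have $\alpha(k)>s$. With $w=1/q+1/a$, we obtain
$$\Psi(h)\le Khs_0^{1-1/q}+Kh^2\int_0^1s^{-1/q}(s\vee s_0)^{-w}\,ds .$$

If $\rho>2$, then $1/q+w<1$, and letting $s_0\to0$ gives $O(h^2)$. Otherwise take $s_0=h^{1/w}$. The first term is $Kh^\rho$. The second is $O(h^\rho)$ for $\rho<2$ and $O(h^2\log(1/h))$ for $\rho=2$. □

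## Appendix B: Proof of Lemma 2

Diagonalizing $R$, we may assume $p=1$ and $R=r$. The bound $|F-I|\le K\sigma$ is immediate from the entries. The eigenvalues $z_1,z_2$ of $F$ have sum $1+\gamma-\mu r$ and product $\gamma$. The numbers $s_i=1-z_i$ solve
$$s^2-(\lambda+\mu r)s+\mu r=0 .$$
Non-real eigenvalues have modulus $\sqrt\gamma\le e^{-\lambda/2}$. Real ones lie in $[0,1)$ and satisfy $1/s_1+1/s_2=1+1/(\eta r)\le KN$. In both cases $|z_i|\le e^{-2\kappa/N}$ for some $\kappa>0$. Moreover $|F-z_iI|\le K\sigma$, and
$$\frac{(z_1-z_2)^2}{\sigma^2}=\frac{(1+\eta r)^2-4cr}{1+c}.$$

If $c_*=0$ or $c_*=\infty$, this ratio tends to $1$ or $-4r$, respectively. The spectral projections of $F$ are then bounded, which gives the bound on $F^n$. For $c_*=0$ the sequences $z_i^n$ are monotone, which gives the bound on the variation.

If $0<c_*<\infty$, then $\sigma N\le K$. Put $\phi_n=\sum_{j=0}^{n-1}z_1^jz_2^{n-1-j}$. Both bounds follow from
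$$F^n=z_2^nI+\phi_n(F-z_2I),\qquad |\phi_n|\le ne^{-2\kappa(n-1)/N},\qquad |F^{n+1}-F^n|\le K\sigma|F^n| .$$

Finally, if $c_*=\infty$, then $\lambda=\eta/c\to0$ and $\lambda N\to1$. Hence $|F^{-n}|=\gamma^{-n}|F^n|\le Ke^{2n/N}$. □

## Appendix C: Proof of Lemma 3

For a finite sequence of linear maps, let $\|J\|_V=\max_k|J_k|+\sum_k|J_{k+1}-J_k|$. Summation by parts over any subinterval of $[1,L]$ gives
$$\Big|\sum_kJ_ku_k\Big|\le2\|J\|_V\max_{n\le L}|u_1+\dots+u_n|.\tag{12}$$

Since $\epsilon L\le K$, the variables $W=\epsilon\sum_{j=1}^L|D_j|$ are uniformly integrable. For $0\le k\le n\le L$, telescoping gives
$$\Phi(n,k)=F^{n-k}-\epsilon\sum_{j=k+1}^n\Phi(n,j)BD_jCF^{j-1-k}.\tag{13}$$
Gronwall's inequality yields $|\Phi(n,k)|\le Ke^{KW}$. By Lemma 2, each sequence $k\mapsto1\{k<j\}F^{j-1-k}$ has variation at most $K$. So (13) also gives $\|\Phi(n,\cdot)\|_V\le Ke^{KW}$. Applying (12) to the sum in (13), with $u_j=D_j$, we find
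$$\max_{k\le n\le L}|\Phi(n,k)-F^{n-k}|\le Ke^{KW}\epsilon\max_{n\le L}|D_1+\dots+D_n|.\tag{14}$$
The right side tends to zero in probability by the ergodic theorem. As $\log(1+\delta)\le K+KW$, the first part of (6) follows. The third part follows from [CD] and
$$|Z|\le Ke^{KW}N^{-1/2}\max_{n\le L}|\Xi_n| .$$

For the second part, let $J_k=(\Phi(L,k)-F^{L-k})B$. Then $\max_k|J_k|\to0$ in probability, and $\|J\|_V$ is bounded in probability. Cut $[1,L]$ into $\nu$ intervals of nearly equal length. If $k$ is the right endpoint of an interval, let $\tilde\xi_k$ be the sum of $\xi$ over that interval, and otherwise let $\tilde\xi_k=0$.

For fixed $\nu$, $N^{-1/2}\sum J_k\tilde\xi_k\to0$ in probability. By (12), $N^{-1/2}|\sum J_k(\xi_k-\tilde\xi_k)|$ is at most $2\|J\|_V$ times the largest oscillation of $N^{-1/2}\Xi$ across one interval. By [CD], this oscillation vanishes in probability when we take the limit along (4) and then let $\nu\to\infty$. □

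## Appendix D: Proof of Lemma 4

Put $h=\sqrt\mu$. We have $\epsilon\le h$, $\sigma\le Kh$ and $L\le K/\lambda$. Thus $Lh^2\to0$ and $L\Psi(h)\to0$. Also, $|F^{\pm n}|\le K$ for $n\le L$.

**Removing the mean dynamics.** Let $Y_n=F^{-n}\Phi(n,0)$. Then $Y_0=I$ and
$$Y_n=(I+X_n)Y_{n-1},\qquad X_n=-\epsilon F^{-n}BD_nCF^{n-1}.$$
So $X_n$ is the image of $D_n$ under a deterministic linear map of norm at most $Kh$. The second block column of $F$ is $\gamma B$, hence $CF^{-1}B=0$. Consequently
$$X_n^2=0,\qquad X_nF^{-n}B=0.\tag{15}$$
In particular $I+X_n=e^{X_n}$, with inverse $I-X_n$.

**A covariance bound.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Frobenius product and norm. Suppose that $H_n$ is a function of $(x_k)_{k\le n}$, vanishes for $n\le0$, and satisfies $\|H_n\|\le K$ and $\|H_n-H_{n-1}\|\le Kh|D_n|$. We claim that
$$|\mathbb E\langle H_{n-1},X_n\rangle|\le K\Psi(h),\qquad1\le n\le L.\tag{16}$$
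Replacing $D_n$ by $D_n^b$ in $X_n$ costs at most $Kh\,\mathbb E|D_0-D_0^b|$. Next write
$$H_{n-1}=H_{n-m}+\sum_{k=1}^{m-1}(H_{n-k}-H_{n-k-1}).$$
Condition the terms on the regressors up to times $n-m$ and $n-k$, respectively. By stationarity, they contribute at most $Kh\,\mathbb E|\mathbb E_0D_m^b|$ and $Kh^2\,\mathbb E[|D_0||\mathbb E_0D_k^b|]$. Taking the infimum over $b$ and $m$ proves (16).

**A logarithmic test function.** Define
$$f(Y)=\log(1+\|Y-I\|^2),\qquad\Gamma(Y)=\frac{2(Y-I)Y^{\mathrm T}}{1+\|Y-I\|^2}.$$
Then $\frac d{dt}f(e^{tX}Y)=\langle\Gamma(e^{tX}Y),X\rangle$. Since $\|Y\|^2\le K(1+\|Y-I\|^2)$, we have $\|\Gamma\|\le K$ and $\|\frac d{dt}\Gamma(e^{tX}Y)\|\le K|X|$. For $f_n=f(Y_n)$ and $\Gamma_n=\Gamma(Y_n)$, this gives
$$|f_n-f_{n-1}|+\|\Gamma_n-\Gamma_{n-1}\|\le Kh|D_n|,$$
$$|f_n-f_{n-1}-\langle\Gamma_{n-1},X_n\rangle|\le Ke_n,\qquad e_n:=\min(h|D_n|,h^2|D_n|^2).$$
For every $b$ we have $e_0\le h|D_0-D_0^b|+h^2|D_0||D_0^b|$, so $\mathbb Ee_n\le\Psi(h)$. Since $f_0=0$ and $\Gamma_0=0$, (16) yields $\mathbb Ef_L\le KL\Psi(h)\to0$.

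To bound the maximum, let $v_n=\max_{0\le k\le n}f_k-f_n$. Then $v_n=(v_{n-1}-f_n+f_{n-1})^+$. The convex function $w(t)=\sqrt{1+t^2}-1$ satisfies $|w'|\le1$, $|w''|\le1$ and $w(t^+)\le w(t)$. Therefore
$$w(v_n)\le w(v_{n-1})-\langle w'(v_{n-1})\Gamma_{n-1},X_n\rangle+Ke_n .$$
The process $H_n=w'(v_n)\Gamma_n$ is admissible in (16). So $\mathbb Ew(v_L)\le KL\Psi(h)\to0$, and $\mathbb Ev_L\to0$ by Jensen's inequality. Hence $\mathbb E\max_{n\le L}f_n\to0$.

The same argument applies to $(Y_n^{-1})^{\mathrm T}$, whose factors are $I-X_n^{\mathrm T}$. We conclude that
$$\mathbb E\log(1+\zeta)\to0,\qquad\zeta:=\max_{n\le L}\big(|Y_n-I|+|Y_n^{-1}-I|\big).\tag{17}$$
As $\delta\le K\zeta$, the first part of (6) follows.

**The noise term.** Set $J_k=(Y_k^{-1}-I)F^{-k}B$. By (15), we also have $J_k=(Y_{k-1}^{-1}-I)F^{-k}B$. Thus $J_k$ is $\mathcal F_{k-1}$-measurable, $|J_k|\le K\zeta$, and
$$|J_{k+1}-J_k|=|(Y_k^{-1}-I)F^{-k-1}(I-F)B|\le Kh\zeta .$$
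Let $V=N^{-1/2}\sum_{k=1}^LJ_k\xi_k$. Since $\Phi(L,k)=F^LY_LY_k^{-1}F^{-k}$, we have $Z=F^LY_L(V+F^{-L}\bar Z)$. Hence
$$|Z-\bar Z|\le K(1+\zeta)|V|+K\zeta|\bar Z|.\tag{18}$$

Split $V=V'+V''$ into the parts coming from $\xi_k'$ and from $g_{k-1}-g_k$. Summation by parts gives
$$|V''|\le K\zeta\cdot N^{-1/2}\Big(|g_0|+|g_L|+h\sum_{k=1}^L|g_k|\Big).$$
The factor after $K\zeta$ has mean $O(N^{-1/2}+h\sqrt N)$, which tends to zero.

On $\{\zeta\le s\}$, the sum $V'$ coincides with the martingale obtained by inserting the predictable indicators $1\{|Y_{k-1}^{-1}-I|\le s\}$. Chebyshev's inequality then gives
$$\mathbb P(|V'|>t)\le\mathbb P(\zeta>s)+Ks^2/t^2 .$$
Taking $s$ small shows that $V'\to0$ in probability. Taking $s=\sqrt t$ and using (17) shows that $\log^+|V'|$ is uniformly integrable.

The remaining parts of (6) now follow from (17), (18) and the bound $\mathbb E|\bar Z|\le K$, which is proved independently in Appendix E. □

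## Appendix E: Proof of Lemma 5

If $c_*<\infty$, the bound $\mathbb E|\bar Z|\le K$ follows from (12), Lemma 2 and [CD]. If $c_*=\infty$, the martingale part of $\bar Z$ is bounded in $L^2$. By summation by parts, the remaining part has $L^1$ norm $O(N^{-1/2}+\sigma\sqrt N)$. This tends to zero, as $\sigma^2N=\eta(1+1/c)^2$.

The variable in the lemma equals $N^{-1/2}\sum_{k\ge0}H_k\xi_{L-k}$, where $H_k=CF^kB$.

**Gaussian noise.** Suppose first that the $\xi_k$ are i.i.d. $\mathcal N(0,S)$. In the eigenbasis of $R$, the matrix $H_k$ is diagonal with entries $\sigma\phi^{(i)}_{k+1}$, where $\phi^{(i)}$ is the sequence of Appendix B for $r=r_i$. Put $t_i=1+\gamma-\mu r_i$. Summing geometric series gives
$$\sum_{k\ge1}\phi_k^{(i)}\phi_k^{(j)}=\frac{1-\gamma^2}{\prod_{u,v=1}^2(1-z_u^{(i)}z_v^{(j)})}=\frac{1-\gamma^2}{\gamma(t_i-t_j)^2+\lambda^2((1+\gamma)^2-t_it_j)} .$$
Since $\sigma^2/N=\mu\lambda$, the covariance has entries
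$$S_{ij}\Big[r_i+r_j+\frac{\gamma c}{1+\gamma}(r_i-r_j)^2-\frac{\mu r_ir_j}{1+\gamma}\Big]^{-1}.$$
These converge to $P(c_*)_{ij}$, because $\gamma c/(1+\gamma)=c/2-\eta/(2+2\gamma)$.

**General noise.** For both the given and the Gaussian noise, the terms with $k\ge\nu L$ contribute at most $Ke^{-3\nu}$ in $L^1$. It is therefore enough to compare the two sums over $k<\nu L$ for fixed $\nu$.

Let $c_*<\infty$. By summation by parts and Lemma 2, the truncated sum is a linear function of the normalized partial sum path. Its Lipschitz constant in the supremum norm is bounded along (4). The interpolated paths of the two noises have the same weak limit. So the bounded Lipschitz distance between the laws of the two sums tends to zero.

Let $c_*=\infty$. As above, we may replace $\xi$ by $\xi'$. The Lindeberg condition holds because $|H_k|\le K$. Put $\Sigma_n=\mathbb E[\xi_n'\xi_n'^{\mathrm T}|\mathcal F_{n-1}]$. Freezing $H_k$ on intervals of a fixed length $l$ gives
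$$\mathbb E\Big|\frac1N\sum_{k<\nu L}H_k(\Sigma_{L-k}-S)H_k^{\mathrm T}\Big|\le K\nu\Big(\mathbb E\Big|\frac1l\sum_{n=1}^l\Sigma_n-S\Big|+l\sigma+\frac lN\Big).$$
Here $\sigma\to0$, and the first term in the bracket is small for large $l$ by the ergodic theorem. So the left side tends to zero. The martingale CLT, applied along subsequences on which $N^{-1}\sum_{k<\nu L}H_kSH_k^{\mathrm T}$ converges, completes the comparison. □

## Appendix F: Proof of Lemma 6

Let $l$ be the length of a run and $\bar l=\mathbb El$. Call the last instant of a run a renewal. Let $u_k$ be the probability of a renewal at $k$, given one at $0$. Then
$$(1-z)\sum_{k\ge0}u_kz^k=\frac1{1+\varphi(z)},\qquad\varphi(z)=\sum_{j\ge1}\mathbb P(l>j)z^j .$$
By (10), $\varphi(1)=\bar l-1\le1/2$. The coefficients of $\varphi$ with index above $t$ sum to at most $\Upsilon(t)$. So those of $\varphi^s$ with index above $k$ sum to at most $s2^{1-s}\Upsilon(k/s)$. Expanding in powers of $\varphi$, we get
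$$|u_k-1/\bar l|\le\sum_{s\ge1}s2^{1-s}\Upsilon(k/s).$$
This bound tends to zero, and it is $O(k^{-a})$ if $\Upsilon(t)=O(t^{-a})$.

Let $\tau$ be the first renewal at or after $0$, and $\tau'$ the last one at or before $3k$. Each of the events $\{\tau>k\}$ and $\{\tau'<2k\}$ has probability at most $\Upsilon(k)$. Take $A\in\sigma(x_n:n\le0)$ and $A'\in\sigma(x_n:n>3k)$. For $j\le k$ and $j'\ge2k$, the renewal property gives
$$\mathbb P(A,\tau=j,A',\tau'=j')=\bar l\,u_{j'-j}\,\mathbb P(A,\tau=j)\,\mathbb P(A',\tau'=j').$$
Summing over $j$ and $j'$ yields $\alpha(3k+1)\le\sup_{j\ge k}|\bar lu_j-1|+4\Upsilon(k)$. □

## Appendix G: Proof of Lemma 7

**Reduction to determinant one.** Write $R=\Lambda\bar b$. By (10), $1\le\bar b\le\bar l\,\bar b\le3/2$. Put
$$\omega=\sqrt{\mu R},\qquad \beta_i=b_i/\bar b,\qquad t_i=\omega l_i\beta_i=d_i\sqrt{\Lambda\mu/\bar b}.$$
Then $\beta_0\ge2/3$, $\beta_i\ge2$ for $i\ge1$, and $t_i\le1/20$ for $i\in\mathcal I$.

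Scale the second state coordinate by $\omega$ instead of $\sigma$, which does not change $\chi$. A step with $x_n^2=\beta R$ then has the matrix
$$\begin{bmatrix}1-\omega^2\beta&\gamma\omega\\-\omega\beta&\gamma\end{bmatrix}=:\sqrt\gamma\,M(\beta),\qquad\det M(\beta)=1 .$$
Since $\lambda=o(\omega)$, we have, uniformly in $\beta\ge2/3$,
$$M(\beta)=I+\omega X(\beta)+o(\omega\beta),\qquad X(\beta)=\begin{bmatrix}0&1\\-\beta&0\end{bmatrix}.\tag{19}$$

A run of type $i$ has the matrix $Q_i=M(\beta_i)^{l_i}$. Let $G_k$ be the product of $k$ independent run matrices, with later runs on the left. By (10), $\mathbb E\log|G_1|<\infty$. Set $n=\lceil1/(\omega\bar l)\rceil$, and let $\chi'$ be the Lyapunov exponent of i.i.d. copies of $G_n$. Then
$$\chi=\tfrac12\log\gamma+\chi'/(n\bar l).\tag{20}$$

Let $\mathsf O(t)=e^{tX(1)}$, a rotation through the angle $t$. By the strong law, the time averages of the successive values of $\beta$ tend to $1$. Apply the argument of (13)–(14) over $2/\omega$ steps, with $\mathsf O(\omega)$ in place of $F$. Its powers have bounded variation on this range, and the remainders in (19) add up to $o(1)$. Using also the strong law for the run lengths, we obtain
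$$\max_{k\le n}|G_k-\mathsf O(k/n)|\to0\quad\text{in probability.}\tag{21}$$

**A variational lower bound.** On $L^2$ of the unit circle with normalized arc length, define
$$(\mathcal T_Gf)(u)=|G^{-1}u|^{-1}f(G^{-1}u/|G^{-1}u|),\qquad G\in SL_2(\mathbb R).$$
The map $u\mapsto Gu/|Gu|$ has Jacobian $|Gu|^{-2}$. Hence $\mathcal T$ is a unitary representation, and $(\mathcal T_Gf)^2du$ is the image of $f^2du$ under this map. Put $\mathcal E(f)=\mathbb E\|f-\mathcal T_{G_n}f\|^2$. We claim that
$$\chi'\ge\tfrac14\inf_{\|f\|=1}\mathcal E(f).\tag{22}$$

Let $\Pi$ be a product of $j$ independent factors, each equal to $I$ or to a copy of $G_n$ with probability $1/2$. Such products have exponent $\chi'/2$. With $\bar{\mathcal T}=(I+\mathbb E\mathcal T_{G_n})/2$,
$$\mathbb E|\Pi|^{-1}\le\mathbb E\langle\mathcal T_\Pi1,1\rangle\le\|\bar{\mathcal T}\|^j .$$
Jensen's inequality gives $\chi'/2\ge-\log\|\bar{\mathcal T}\|$. For unit $f$, convexity and the parallelogram law give $\|\bar{\mathcal T}f\|^2\le1-\mathcal E(f)/4$. This proves (22).

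**A dichotomy.** Let $\mathcal K=\{G\in SL_2(\mathbb R):1.005\le|G|\le2\}$. There is an absolute $\varepsilon_0>0$ such that every unit $f$ satisfies $\|f-\mathcal T_Gf\|\ge\varepsilon_0$ either

- (i) for all $G$ with $|G-\mathsf O(1)|\le\varepsilon_0$, or
- (ii) for all $G\in\mathcal K$.

Otherwise, by compactness, there would be unit vectors $f_j$ that are asymptotically fixed by matrices converging to $\mathsf O(1)$ and by matrices converging to some $G'\in\mathcal K$. A weak limit point of the measures $f_j^2du$ would be invariant under both $\mathsf O(1)$ and $G'$. Invariance under the irrational rotation $\mathsf O(1)$ makes it arc length. Then $G'$ has Jacobian one everywhere and is a rotation, contradicting $|G'|>1$.

We show that in both cases, eventually and uniformly in $f$,
$$\mathcal E(f)\ge\varepsilon_0^2\,n\sum_{i\in\mathcal I}\pi_it_i^2.\tag{23}$$
By (11), $n\sum_{\mathcal I}\pi_i\to0$. In case (i), (21) gives $\mathcal E(f)\ge\varepsilon_0^2/2$, and (23) follows.

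**The effect of one burst.** Assume (ii). For $i\in\mathcal I$ let $\nu=\lceil1/(20t_i)\rceil$, so that $\tau:=\nu t_i\in[1/20,1/10]$. By (19), $(Q_0^{-1}Q_i)^\nu$ is a product of factors $I+\Theta_s$ with
$$\sum_s\Theta_s=\tau X(\beta_i)/\beta_i+o(1),\qquad\sum_s|\Theta_s|\le\tau+o(1),$$
uniformly in $i\in\mathcal I$. Here the factors $Q_0^{-1}$ contribute only $O(\nu\omega)=O(1/d_i)$. The product is therefore within $\tau^2+o(1)$ of $I+\tau X(\beta_i)/\beta_i$.

For $u=(1,-1)^{\mathrm T}/\sqrt2$ we have $u^{\mathrm T}X(\beta_i)u/\beta_i=(1-1/\beta_i)/2\ge1/4$. Also $\tau/4-\tau^2\ge0.01$. Thus, eventually,
$$1.009\le|(Q_0^{-1}Q_i)^\nu|\le1.2.\tag{24}$$

Let $G^{k,i}$ be $G_n$ with its $k$-th run replaced by one of type $i$. Let $\Omega_k$ be the event that $|G_{k-1}|\le1.001$ and none of the other $n-1$ runs has its type in $\mathcal I$. Neither $G^{k,i}$ nor $\Omega_k$ depends on the $k$-th run. By (11) and (21), eventually $\mathbb P(\Omega_k)\ge1/2$ for all $k\le n$.

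We have $(G^{k,0})^{-1}G^{k,i}=G_{k-1}^{-1}Q_0^{-1}Q_iG_{k-1}$. On $\Omega_k$, the $\nu$-th power of this matrix lies in $\mathcal K$, by (24). Unitarity and the triangle inequality then give
$$\|\mathcal T_{G^{k,i}}f-\mathcal T_{G^{k,0}}f\|\ge\varepsilon_0/\nu\ge10\varepsilon_0t_i\quad\text{on }\Omega_k.\tag{25}$$

The events $\Omega_k\cap\{\text{run }k\text{ has type }i\}$, for $k\le n$ and $i\in\mathcal I$, are disjoint. Hence
$$\mathcal E(f)\ge\sum_{k\le n}\sum_{i\in\mathcal I}\pi_i\,\mathbb E\big[1_{\Omega_k}\|f-\mathcal T_{G^{k,i}}f\|^2\big].$$
The same inequality holds with $G^{k,0}$ in place of $G^{k,i}$. Indeed, $\mathcal E(f)\ge\pi_0\mathbb E\|f-\mathcal T_{G^{k,0}}f\|^2$ for each $k$, and eventually $n\sum_{\mathcal I}\pi_i\le\pi_0$. Adding the two inequalities and using (25) gives $2\mathcal E(f)\ge25\varepsilon_0^2n\sum_{\mathcal I}\pi_it_i^2$, which implies (23).

Combining (20), (22) and (23) with $\frac12\log\gamma\ge-\lambda$ proves the lower bound, with $\kappa_0=\varepsilon_0^2/6$.

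**Divergence.** Suppose $\chi>0$ and condition on the regressors. Since $x_1x_2\ne0$, the state $U_2$ is Gaussian with covariance at least $s^2I$, for some $s=s(x_1,x_2)>0$. For $j>2$, $U_j$ is the sum of $\Phi(j,2)U_2$ and a vector independent of $U_2$. Projecting on a leading left singular vector of $\Phi(j,2)$ gives
$$\mathbb P\big(|U_j|\le j^{-2}|\Phi(j,2)|\ \big|\ (x_k)\big)\le j^{-2}/s .$$
By the Borel–Cantelli lemma, $\liminf_j j^{-1}\log|U_j|\ge\chi>0$ almost surely. □
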